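# On the Capacity-Equivocation Region of the Cognitive Interference Channel with Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cognitive interference channel in which the cognitive transmitter and its receiver each know a state sequence, and the cognitive message is confidential from the primary receiver. We prove a new achievable equivocation-rate region. When the cognitive receiver knows the transmitter's state, this region is optimal for every discrete memoryless channel, provided that this receiver decodes both messages. Without the decoding requirement, it is still optimal if that informed receiver is more capable or has a deterministic output. For the Gaussian channel with independent states and weak interference, we determine the exact trade-off between sum rate, cognitive rate and equivocation. Under a further condition on the gains we determine the whole Gaussian region. For all gains we determine it to within half a bit in each rate and one bit in equivocation.

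## 1. Introduction

In the Cognitive Interference Channel (CIC), two pairs share a medium and the secondary transmitter knows the primary message [2]. General inner bounds combine rate splitting, superposition and binning [3], [4]. The capacity is known for several classes, including semi-deterministic [4] and more capable [5] channels.

Confidential messages in broadcast channels go back to Csiszár and Körner [6]. For the CIC without states, Liang et al. [7] found the capacity-equivocation region when the cognitive receiver decodes both messages. Farsani and Ebrahimpour [8] removed this requirement for less noisy, semi-deterministic and weak Gaussian channels.

Coding with a non-causally known state originates in [9], [10]. For the CIC with state and no secrecy, Somekh-Baruch, Shamai and Verdú [11] solved the weak Gaussian case. Duan and Liang [12] found the capacity when the cognitive receiver knows the state and decodes both messages. With secrecy but no primary message, the best general single-letter lower bound we know is that of [13], [14]. Han and Sasaki [15] proved it optimal when the legitimate receiver knows the state.

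Bafghi, Seyfe, Mirmohseni and Aref [1] combined a primary user, states and secrecy in the CIC with Partial Channel State Information (CIC-PCSI). They gave inner and outer bounds but no capacity theorem. We improve their main inner bound and prove matching converses.

- Theorem 1 gives a new inner bound. It removes a penalty from the equivocation in [1, Theorem 1] and adds a layer that precodes the state for the primary receiver alone. The comparison requires two repairs to that theorem (Remark 1).
- Theorem 2 gives the exact region for an informed cognitive receiver in the three cases named in the abstract. It generalizes at once the capacity theorem of [7], the informed-receiver theorem of [12] and the secret-message capacity of [15].
- Theorems 3–5 treat the Gaussian model of [1], where the cognitive receiver does not know the transmitter's state.

Section 2 gives the model and Section 3 the inner bound. Sections 4 and 5 contain the discrete and Gaussian capacity results, and Section 6 concludes. The theorems are proved in the appendices.

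## 2. Channel Model and Preliminaries

### 2.1 The Notation

Juxtaposed random variables form a tuple, and $A_i^j=(A_i,\dots,A_j)$. Logarithms are binary. We write $[x]^+=\max\{x,0\}$ and $\mathcal C(x)=\frac12\log(1+x)$.

### 2.2 Channel Model

The channel $p(y_1,y_2|x_1,x_2,s_1,s_2)$ is memoryless, with finite alphabets except in the Gaussian case. The pairs $(S_1,S_2)$ are i.i.d. with an arbitrary joint law. The messages $W_1,W_2$ are uniform, and independent of each other and of the states.

Transmitter 1 sends a deterministic function of $W_1$. Transmitter 2 knows $(W_1,W_2,S_1^n)$ and may randomize, as it does in the schemes of [1]. Receiver 1 decodes $W_1$ from $Y_1^n$, and receiver 2 decodes $W_2$ from $(Y_2^n,S_2^n)$. We abbreviate
$$S=S_1,\qquad Y=(Y_2,S_2),\qquad Z=Y_1,$$
which gives a memoryless channel $p(y,z|x_1,x_2,s)$.

### 2.3 Definitions

**Definition 1.** A non-negative triple $(R_1,R_2,R_e)$ is *achievable* if there are codes with rates tending to $R_1,R_2$, vanishing average error probability, and $\liminf\frac1nH(W_2|Z^n)\ge R_e$.

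**Definition 2.** The *capacity-equivocation region* $\mathcal R$ is the closure of the set of achievable triples. If receiver 2 must also decode $W_1$, the region is denoted $\mathcal R_{\rm both}$.

### 2.4 Tools

We use the joint typicality lemma and the conditional entropy power inequality (EPI) [16]. We also use the Csiszár sum identity in the form
$$H(A^n|D)-H(B^n|D)=\sum_i\big[H(A_i|DB^{i-1}A_{i+1}^n)-H(B_i|DB^{i-1}A_{i+1}^n)\big].\tag{1}$$

The next lemma is due to Yassaee, Aref and Gohari [17]. We include a proof that allows continuous side information.

**Lemma 1.** Take $n$ i.i.d. copies of $(A_1,\dots,A_m,D)$, where the $A_j$ are finite-valued. Bin each $A_j^n$ by an independent, uniformly random map of rate $\nu_j$. Suppose that $\sum_{j\in J}\nu_j<H(A_J|D)$ for every non-empty $J$. Then the bin indices are asymptotically uniform and independent of $D^n$, in total variation averaged over the maps.

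*Proof.* Given $d^n$, discard the sequences for which $p(a_J^n|d^n)>2^{-n(H(A_J|D)-\epsilon)}$ for some $J$. Their expected mass vanishes. Let $B_J$ be the number of index tuples for the coordinates in $J$, and $B$ the total number.

Two sequence tuples that agree exactly on $J$ both fall in a given bin with probability $B_J/B^2$. The retained mass of a bin therefore has variance at most $\eta/B^2$, where
$$\eta=\sum_{J\ne\emptyset}B_J2^{-n(H(A_J|D)-\epsilon)}.$$
The expected absolute deviations of all the bins sum to at most $\sqrt\eta$, which vanishes for small $\epsilon$. ∎

## 3. Using Binning with Superposition

### 3.1 An Inner Bound

Split $R_1=R_{1a}+R_{1b}$. Both receivers decode a primary cloud $Q$, of rate $R_{1a}$, and a cognitive layer $U$. The layers $T$ and $V$ serve receivers 1 and 2, respectively. These are the layers of [4]. Here $W_2$ is not split between them but is a bin index of the pair $(U^n,V^n)$.

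**Theorem 1 (Achievable equivocation-rate region).** Let $Q,U,T,V$ be finite-valued, with law
$$p(s)\,p(q,x_1)\,p(u,t,v,x_2|q,x_1,s)\,p(y,z|x_1,x_2,s).\tag{2}$$
Let $R_{1a},R_{1b},R_2,R_e\ge0$. Then $(R_1,R_2,R_e)\in\mathcal R$ if there are real numbers $r_U,r_T,r_V$ such that
$$r_U\ge0,\qquad r_U+r_T\ge0,\tag{3}$$
$$R_2\le r_U+r_V+\min\{0,\ r_T-I(T;V|QX_1US)\},\tag{4}$$
$$r_V\le I(V;Y|QU)-I(V;X_1S|QU),\tag{5}$$
$$r_U+r_V\le I(UV;Y|Q)-I(UV;X_1S|Q),\tag{6}$$
$$R_{1a}+r_U+r_V\le I(QUV;Y)-I(UV;X_1S|Q),\tag{7}$$
$$R_{1b}+r_T\le I(X_1;UZ|Q)+I(T;Z|QX_1U)-I(T;S|QX_1U),\tag{8}$$
$$R_{1b}+r_U+r_T\le I(X_1UT;Z|Q)-I(UT;S|QX_1),\tag{9}$$
$$R_1+r_U+r_T\le I(QX_1UT;Z)-I(UT;S|QX_1),\tag{10}$$
$$R_e\le\min\big\{R_2,\ [r_V+I(V;S|QX_1U)-I(V;TZ|QX_1U)]^+\big\}.\tag{11}$$
If $R_{1a}=0$, then (7) and (10) may be omitted. If $R_{1b}=0$, then (8) and (9) may be omitted, and the triple lies in $\mathcal R_{\rm both}$.

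*Proof.* See Appendix A.

**Corollary 1.** Put $J=I(X_1T;Z)-I(X_1T;S)$. For a law (2) with $Q,U$ constant, $\mathcal R$ contains the non-negative triples satisfying
$$\begin{aligned}R_1&\le J,\qquad R_2\le I(V;Y)-I(V;X_1S),\\ R_1+R_2&\le J+I(V;Y)-I(V;X_1TS),\\ R_e&\le\min\{R_2,\ [I(V;Y)-I(V;X_1TZ)]^+\}.\end{aligned}\tag{12}$$

*Proof.* Take $R_{1a}=r_U=0$, $r_T=J-R_1$, and equality in (5). ∎

### 3.2 Comparison with Earlier Bounds

**Remark 1.** Theorem 1 of [1] is not valid as printed. Let $X_1,S_1$ be independent uniform bits, let $S_2$ be constant, and let $Y_1=X_1\oplus S_1$ and $Y_2=U=V=S_1$. That theorem then allows $R_1=1$, although $Y_1^n$ is independent of $W_1$.

Two repairs follow from its own proof. First, its error analysis subtracts $I(U;S|QX_1)$ from the right side of [1, (14)]. Second, its equivocation analysis uses a $V$ code-book of full rate $I(V;Y|QU)$, which presupposes $I(U;Y|Q)\ge I(U;X_1S|Q)$. We read the theorem with this term, this condition, and $R_e\le R_2$.

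Theorem 1 contains the repaired region. To see this, take $T$ constant, $R_{1a}=r_T=0$, equality in (5), and $r_U=[R_2-r_V]^+$. Then $r_U$ is at most the rate $R_{2b}$ of [1], so (6), (8) and (9) follow from the repaired bounds. The bracket in (11) becomes
$$I(V;Y|QU)-I(V;X_1Z|QU),$$
which exceeds the equivocation bound [1, (16)] by $I(S;X_1ZU|VQ)$.

**Remark 2.** The enlargement can be arbitrarily large. Let $X_1$ be constant and $S_1=S_2=S$ uniform on $\{0,1\}^k$. Let $X_2=(A,B)$ be two $k$-bit words, with $Y_1=(A\oplus S,B)$ and $Y_2=B$. Both inner bounds of [1] (Theorems 1 and 7) force $R_1+R_2\le k$. Corollary 1, with independent uniform $A,B$, $T=A\oplus S$ and $V=(B,S)$, achieves $(k,k,k)$.

**Remark 3.** Let $R_1=0$, let $Q,X_1,T$ be constant, and let $r_V$ be the smaller of the right sides of (5) and (6). Theorem 1 then gives the secret-message rate of [13], [14].

## 4. The Symmetric Channel State

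Call receiver 2 *informed* if $S$ is a function of $Y$. This includes the symmetric case $S_1=S_2$ of [1], and the case in which the transmitter knows only a function of $S_2$.

Let $\mathcal P$ be the set of laws $p(s)p(x_1)p(u,v,x_2|x_1,s)p(y,z|x_1,x_2,s)$ in which $U$ determines $X_1$ and $V$ determines $(U,S)$. Put
$$\rho=I(U;Z)-I(U;S),\qquad E=I(V;Y|U)-I(V;Z|U).$$
For an informed receiver, $E$ is a wiretap term plus a secret-key term:
$$E=I(V;Y|US)-I(V;Z|US)+H(S|UZ).$$

**Theorem 2 (Capacity-equivocation region).** Suppose that receiver 2 is informed.

(a) For every discrete memoryless channel, $\mathcal R_{\rm both}$ is the union over $\mathcal P$ of the non-negative triples satisfying
$$R_1\le\rho,\tag{13}$$
$$R_2\le I(V;Y|X_1S),\tag{14}$$
$$R_1+R_2\le\rho+I(V;Y|US),\tag{15}$$
$$R_e\le\min\{R_2,E\},\tag{16}$$
$$R_1+R_2\le I(V;Y|S),\tag{17}$$
$$R_1+R_e\le I(U;Y|S)+E.\tag{18}$$
With $N=|\mathcal X_1||\mathcal X_2||\mathcal S|$, it suffices to take $|\mathcal U|\le N+4$ and $|\mathcal V|\le(N+4)(N+2)$.

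(b) Suppose that receiver 2 is more capable in each state:
$$I(X_1X_2;Z|S=s)\le I(X_1X_2;Y|S=s)\quad\text{for all }s\text{ and all input laws}.\tag{19}$$
Then $\mathcal R$ equals the region in (a).

(c) Suppose that $Y$ is a function of $(X_1,X_2,S)$. Then $\mathcal R$ is the union over $\mathcal P$ of the non-negative triples satisfying
$$\begin{gathered}R_1\le\rho,\qquad R_2\le H(Y|X_1S),\qquad R_1+R_2\le\rho+H(Y|US),\\ R_e\le\min\{R_2,H(Y|UZ)\}.\end{gathered}\tag{20}$$

*Proof.* See Appendix B.

**Remark 4.** Part (a) reduces to the problem of [7] for constant $S$, and to that of [12] for $R_e=0$. For constant $X_1$, $R_1=0$ and $R_e=R_2$, it gives [15, Corollary 1]. Parts (b) and (c) extend results of [5], [8] to channels with both state and secrecy. The bound (18) has no counterpart in [12] or [15]. It accounts for receiver 2 decoding $W_1$ with the help of the confidential layer.

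## 5. The Gaussian Example

The Gaussian channel of [1] is
$$Y_1=X_1+a_0X_2+S_1+S_2+N_1,\qquad Y_2=b_0X_1+X_2+S_1+S_2+N_2,$$
with unit noises and independent states $S_j\sim\mathcal N(0,K_j)$. Receiver 2 can subtract $S_2$, which acts as noise at receiver 1. The region depends only on the two marginal channels. After rescaling $X_1$ and $Y_1$, we may therefore study
$$Z=X_1+aX_2+c_1S+N_1,\qquad Y=bX_1+X_2+c_2S+N_2,\tag{21}$$
where $S,N_1,N_2$ are independent $\mathcal N(0,1)$ variables. The codewords in (21) have powers at most $P_1,P_2>0$.

The model of [1] corresponds to $a=a_0/\sqrt{1+K_2}$, $c_1=\sqrt{K_1/(1+K_2)}$ and $c_2=\sqrt{K_1}$. We allow arbitrary real $b,c_1,c_2$.

Call $(x,\tau,\kappa)$ *admissible* if $x,\kappa\ge0$ and $x^2+\tau^2+\kappa^2\le P_2$. For such parameters and $\theta\in\mathbb R$, define
$$g_1=(a\kappa,\ a\tau+c_1)^T,\quad g_2=(\kappa,\ \tau+c_2)^T,\quad \sigma_j=1+|g_j|^2,\quad w=(-\theta,1)^T,$$
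$$\ell_0=\mathcal C\Big(\frac{(\sqrt{P_1}+|a|x)^2}{\sigma_1}\Big),\qquad \ell_j=\frac12\log\frac{\sigma_j}{|w|^2+(g_j^Tw)^2}\quad(j=1,2),\tag{22}$$
and $\ell_e=\min\{\ell_2,\ell_2-\ell_1\}$.

### 5.1 The Case $|a|\le1$

**Theorem 3 (Sum rate and equivocation).** Let $|a|\le1$. Every triple $(\ell_0,\ell_2,\ell_e)$ with $\ell_e\ge0$ lies in $\mathcal R$. Conversely, every point of $\mathcal R$ satisfies, for one such triple,
$$R_1+R_2\le\ell_0+\ell_2,\qquad R_2\le\ell_2,\qquad R_e\le\ell_e.\tag{23}$$
Hence, for $0\le\mu_1\le\mu_2$ and $\mu_e\ge0$,
$$\max_{\mathcal R}\,(\mu_1R_1+\mu_2R_2+\mu_eR_e)=\max_{x,\tau,\kappa,\theta:\ \ell_e\ge0}(\mu_1\ell_0+\mu_2\ell_2+\mu_e\ell_e).$$

**Theorem 4 (Capacity-equivocation region).** Let $|a|\le1$ and suppose that
$$-2a(a\tau+c_1)(\tau+c_2)\ge a^2(1+P_2)\quad\text{whenever }\tau^2\le P_2.\tag{24}$$
Then $\mathcal R$ is the union, over admissible parameters and $0\le u\le\kappa^2$, of the non-negative triples satisfying
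$$R_1\le\ell_0+\mathcal C(a^2\kappa^2)-\mathcal C(a^2u),\qquad R_e\le R_2\le\mathcal C(u).\tag{25}$$

The rate pairs in (25) form the capacity region without secrecy, studied in [11]. Thus secrecy costs nothing under (24). In the model of [1], the hypotheses hold if $-\sqrt{1+K_2}\le a_0<0$ and $K_1$ is large enough.

### 5.2 Arbitrary Gains

**Theorem 5 (Constant gap).** For any gains, every point of $\mathcal R$ satisfies, for some admissible parameters,
$$\begin{gathered}R_1\le\ell_0+\mathcal C(a^2\kappa^2),\qquad R_2\le\mathcal C(\kappa^2),\qquad R_1+R_2\le\ell_0+\mathcal C((1+a^2)\kappa^2),\\ R_e\le\min\Big\{R_2,\ \frac12\log\frac{\det(I+g_1g_1^T+g_2g_2^T)}{\sigma_1}\Big\}.\end{gathered}\tag{26}$$
Conversely, if (26) holds, then $([R_1-\frac12]^+,[R_2-\frac12]^+,[R_e-1]^+)\in\mathcal R$.

*Proof of Theorems 3–5.* The converses are in Appendix C and the achievability proofs are in Appendix D.

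**Remark 5.** In [1] the equivocation is taken to be zero for $a_0>1$. This fails already for $K_1=0$ and $1<a_0<\sqrt{1+K_2}$. There Theorem 3 gives the secrecy rate $\mathcal C(P_2)-\mathcal C(a^2P_2)>0$.

## 6. Conclusions

We gave a new inner bound for the CIC-PCSI. It is optimal for an informed cognitive receiver that decodes both messages, is more capable, or has a deterministic output. In the weak Gaussian case it is optimal in every direction with $\mu_1\le\mu_2$, and in all directions under (24). The remaining Gaussian boundary is determined here only within the gap of Theorem 5. We do not determine the region of the general discrete channel.

## Appendix A. Proof of Theorem 1

We use the random binning method of [17].

**Strict inequalities.** Fix a small $\delta>0$. Lower each positive rate among $R_{1a},R_{1b},R_2,R_e$ by $3\delta$. Raise $r_U$ by $\delta$, and lower $r_V$ by $2\delta$ if $R_2>0$. Then (3) and (4) are strict, and so are:

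- (5) and (6), if $R_2>0$;
- (7) and (10), if $R_{1a}>0$;
- (8) and (9), if $R_{1b}>0$;
- the second bound in (11), if $R_e>0$.

Only these inequalities are used. A message of rate zero takes a single value. Define
$$f_U=H(U|QX_1S)-r_U,\quad f_T=H(T|QX_1US)-r_T,\quad f_V=H(V|QX_1US)-r_V.$$
We may assume that these are positive. Appending independent uniform symbols to $U,T,V$ raises the entropies and leaves (3)–(11) unchanged.

**Code-book generation.** Draw $Q^n(w_{1a})$ i.i.d. from $p(q)$, and superimpose $X_1^n(w_{1a},w_{1b})$ using $p(x_1|q)$. Draw the following independent, uniformly random maps:

1. for each $w_{1a}$, a map $u^n\mapsto F_U$ of rate $f_U$;
2. for each $w_1$, a map $(u^n,t^n)\mapsto F_T$ of rate $f_T$;
3. for each $w_{1a}$, a map $(u^n,v^n)\mapsto(F_V,W_2',W_2'')$ of rates $f_V,\ R_e,\ R_2-R_e$.

Put $F=(F_U,F_T,F_V)$ and $W_2=(W_2',W_2'')$.

**Encoding.** In an *ideal experiment*, $W_1$ is uniform and selects $(Q^n,X_1^n)$. All other sequences are drawn memorylessly from (2) given these codewords, and $(F,W_2)$ is computed from the maps. By (3) and (4),
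$$\begin{aligned}f_U&<H(U|QX_1S),& f_U+f_V+R_2&<H(UV|QX_1S),\\ f_U+f_T&<H(UT|QX_1S),& f_U+f_T+f_V+R_2&<H(UTV|QX_1S).\end{aligned}$$
These imply all the conditions of Lemma 1 for $A_1=U$, $A_2=UT$, $A_3=UV$ and $D=QX_1S$. Apply the lemma for each $w_1$. Averaged over the code-book, $(F,W_2)$ is asymptotically uniform and independent of $(W_1,S^n)$.

In the *real experiment*, $F$ and $W_2$ are exactly uniform and independent, and $F$ is public. Transmitter 1 sends $X_1^n(W_1)$. Transmitter 2 draws $(U^n,T^n,V^n,X_2^n)$ from its ideal conditional law given $(W_1,W_2,S^n,F)$, and arbitrarily where that law is undefined. The expected total variation between the two experiments vanishes, so we analyze the ideal one.

**Decoding.** Receiver 2 looks for $(w_{1a},u^n,v^n)$ such that $(Q^n(w_{1a}),u^n,v^n,Y^n)$ is typical and the bins match $(F_U,F_V)$. It then computes $W_2$. Receiver 1 looks for $(w_1,u^n,t^n)$ such that $(Q^n(w_{1a}),X_1^n(w_1),u^n,t^n,Z^n)$ is typical and the bins match $(F_U,F_T)$. It outputs $w_1$.

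**Error analysis.** The true candidates pass with probability tending to one. Count the typical false candidates by the joint typicality lemma, and multiply by the probability that their bins match. The expected number vanishes under the following conditions.

| Receiver | False candidate | Condition | Given by |
|---|---|---|---|
| 2 | only $v^n$ wrong | $f_V>H(V\mid QUY)$ | (5) |
| 2 | $w_{1a}$ right, $u^n$ wrong | $f_U+f_V>H(UV\mid QY)$ | (6) |
| 2 | $w_{1a}$ wrong | $f_U+f_V>R_{1a}-I(Q;Y)+H(UV\mid QY)$ | (7) |
| 1 | $w_{1a},u^n$ right, $w_{1b}$ wrong | $f_T>R_{1b}-I(X_1;UZ\mid Q)+H(T\mid QX_1UZ)$ | (8) |
| 1 | $w_{1a}$ right, $u^n,w_{1b}$ wrong | $f_U+f_T>R_{1b}-I(X_1;Z\mid Q)+H(UT\mid QX_1Z)$ | (9) |
| 1 | $w_{1a}$ wrong | $f_U+f_T>R_1-I(QX_1;Z)+H(UT\mid QX_1Z)$ | (10) |

The first two rows matter only if $R_2>0$. If $R_{1b}=0$, receiver 2 also obtains $W_1$.

**Equivocation-rate calculation.** If $R_e>0$, then (11) gives $f_V+R_e<H(V|QX_1UTZ)$. By Lemma 1, $(F_V,W_2')$ is asymptotically uniform and independent of $(W_1,U^n,T^n,Z^n)$. These variables determine $(F_U,F_T)$. Hence $W_2'$ is asymptotically independent of $(F,Z^n)$ in both experiments.

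In the real experiment, fix a code-book and a value of $F$ for which the error probability and the total variation $\epsilon_n$ between $P_{W_2'Z^n}$ and $P_{W_2'}P_{Z^n}$ both vanish. Continuity of entropy gives
$$H(W_2|Z^n)\ge H(W_2'|Z^n)\ge(1-\epsilon_n)H(W_2')-1=nR_e-o(n).$$
Letting $\delta\to0$ completes the proof. ∎

**Continuous alphabets.** Only $Q,X_1,U,T,V$ need to be finite-valued. The decoders can quantize their outputs finely enough to preserve the strict inequalities. If $\mathbb EX_j^2<P_j$, a codeword violates its power constraint with vanishing probability, and can then be replaced by zero.

## Appendix B. Proof of Theorem 2

### B.1 Achievability

For (a) and (b), use Theorem 1 with $Q=X_1$, $T$ constant, $R_{1b}=r_T=0$, and
$$r_V=\min\{I(V;Y|US),\ I(V;Y|S)-R_1\},\qquad r_U=[R_2-r_V]^+.$$
The right sides of (5), (6), (7) and (10) are $I(V;Y|US)$, $I(V;Y|X_1S)$, $I(V;Y|S)$ and $\rho$. Conditions (3)–(5) are immediate.

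We have $r_U+r_V=\max\{R_2,r_V\}$ and $I(V;Y|US)\le I(V;Y|X_1S)$. So (6) and (7) follow from (14) and (17).

If $r_U=0$, then (10) is (13). If $r_U>0$, then (17) forces $r_V=I(V;Y|US)$, and (10) is (15).

The bracket in (11) equals $E+\min\{0,I(U;Y|S)-R_1\}$. So (11) follows from (16) and (18).

For (c), take $T=U$ and $V=Y$ in Corollary 1.

### B.2 Converse

We place the whole state sequence in the outer auxiliary variable, as in [15]. We then reduce two inner auxiliary variables to one, a device used without secrecy in [18], [12]. Write $\lesssim$ for inequality up to $o(n)$.

**Step I: block inequalities.** Let $\Omega=(W_1,W_2,S^n)$ in cases (a) and (c), and $\Omega=(W_1,W_2,S^n,X_2^n)$ in case (b). Put $\Delta=I(\Omega;Z^n|W_1W_2S^n)$. Fano's inequality at receiver 1 gives
$$nR_1\lesssim I(W_1;Z^n),\tag{27}$$
$$nR_e\lesssim H(W_2S^n|W_1Z^n)\lesssim nR_2+nH(S)-I(\Omega;Z^n|W_1)+\Delta.\tag{28}$$
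We claim that, in all three cases,
$$nR_2+\Delta\lesssim I(\Omega;Y^n|W_1S^n),\tag{29}$$
and that, in cases (a) and (b),
$$n(R_1+R_2)+\Delta\lesssim I(\Omega;Y^n|S^n).\tag{30}$$

In (a) and (c) we have $\Delta=0$, and the claims are Fano's inequality at receiver 2.

In (b), write $X=(X_1,X_2)$, and let $D$ be $W_2$ or $W_1W_2$. Put $D_i=DS^nZ^{i-1}Y_{i+1}^n$. By (1) and (19),
$$I(X^n;Y^n|DS^n)-I(X^n;Z^n|DS^n)=\sum_i\big[I(X_i;Y_i|D_i)-I(X_i;Z_i|D_i)\big]\ge0.$$
For $D=W_1W_2$ this gives $\Delta\le I(X^n;Y^n|W_1W_2S^n)$. Adding $nR_2\lesssim I(W_2;Y^n|W_1S^n)$ proves (29). For $D=W_2$ it gives
$$nR_1+\Delta\lesssim I(W_1;Z^n|W_2S^n)+\Delta=I(X^n;Z^n|W_2S^n)\le I(X^n;Y^n|W_2S^n).$$
Adding $nR_2\lesssim I(W_2;Y^n|S^n)$ proves (30).

**Step II: single letters.** Let $i$ be an independent uniform time index. Let $X_1,X_2,S,Y,Z$ be the symbols at that time, and set
$$K=(i,W_1,Z^{i-1},S_{i+1}^n),\quad L=(i,W_1,Z^{i-1},Y_{i+1}^n),\quad V=(i,\Omega,Z^{i-1},Y_{i+1}^n).$$
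Then $K$ determines $X_1$, $L$ determines $K$, and $V$ determines $(L,S)$. Also $X_1$ is independent of $S$, and $V-X_1X_2S-YZ$ is a Markov chain. So both $U=K$ and $U=L$ give laws in $\mathcal P$.

Define
$$\alpha(U)=H(S|U)-H(Z|U),\quad \beta(U)=H(Y|U)-H(Z|U),\quad \gamma=H(Y|V)-H(Z|V).$$
Three applications of (1) give
$$\begin{aligned}nH(S)-H(Z^n|W_1)&=n\alpha(K),\\ H(Y^n|W_1)-H(Z^n|W_1)&=n\beta(L),\\ H(Y^n|\Omega)-H(Z^n|\Omega)&=n\gamma.\end{aligned}$$
We also have $H(Y^n|\Omega)\ge nH(Y|V)$. Since receiver 2 is informed, $H(Y^n|W_1S^n)=H(Y^n|W_1)-nH(S)$.

Up to $o(1)$, inequalities (29) and (30) now give (14) and (17). Likewise,
$$\begin{aligned}R_1&\le H(Z)-H(S)+\alpha(K)&&\text{by (27)},\\ R_1+R_2&\le H(Z)-H(S)+\beta(L)-H(Y|V)&&\text{by (27), (29)},\\ R_e&\le\beta(L)-\gamma&&\text{by (28), (29)},\\ R_1+R_e&\le H(Y|S)+\alpha(K)-\gamma&&\text{by (28), (30)}.\end{aligned}$$
If $K$ and $L$ are both replaced by $U$, the right sides become
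$$\rho,\qquad \rho+I(V;Y|US),\qquad E,\qquad I(U;Y|S)+E.$$

**Step III: one auxiliary variable.** It suffices to find $U\in\{K,L\}$ with $\alpha(U)\ge\alpha(K)$ and $\beta(U)\ge\beta(L)$. If $\alpha(L)\ge\alpha(K)$, take $U=L$. Otherwise take $U=K$, because
$$\beta(K)=\alpha(K)+H(Y|KS)>\alpha(L)+H(Y|LS)=\beta(L).$$
Together with $R_e\le R_2$, this proves (13)–(18) in cases (a) and (b), and (13)–(16) in case (c), up to $o(1)$.

**Step IV: the limit.** By Carathéodory's theorem, we may retain and reweight $N+4$ values of $U$ while preserving $p(x_1,x_2,s)$, $\alpha(U)$, $\beta(U)$, $H(Y|V)$ and $H(Z|V)$. For each retained $u$, we keep $N+2$ values of $V$ while preserving $p(x_1,x_2,s|u)$, $H(Y|V,U=u)$ and $H(Z|V,U=u)$. All bounds are unchanged. The laws now lie in a compact subset of $\mathcal P$, so a convergent subsequence removes the $o(1)$ terms.

In case (c), the bounds (20) follow from $I(V;Y|\cdot)\le H(Y|\cdot)$ and $E\le I(V;Y|UZ)\le H(Y|UZ)$. ∎

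## Appendix C. Converses of Theorems 3–5

Fix a code, and use the inner product $\frac1n\sum_i\mathbb E[A_iB_i]$. The sequences $X_1^n$ and $S^n$ are orthogonal, so we can write
$$X_2^n=\beta X_1^n+\tau S^n+\kappa G^n,$$
where $G^n$ has unit norm and is orthogonal to both. If $\kappa=0$, take $G^n$ to be independent standard Gaussian noise.

With $x=|\beta|\,\|X_1^n\|$, the parameters are admissible. Writing $h_0=\frac12\log2\pi e$, we have
$$\tfrac1nh(Z^n)\le h_0+\tfrac12\log\sigma_1+\ell_0.\tag{31}$$
Rate inequalities below hold up to $o(1)$. At the end we pass to a subsequence on which the parameters converge.

### C.1 A family of inequalities

Let $\xi_i=(G_i,S_i)^T$. Its time-averaged second-moment matrix is $I$. For a $2\times2$ matrix $\Sigma\succeq0$, let $O_\Sigma$ be the sequence $\Sigma^{1/2}\xi_i$ observed in independent standard Gaussian noise. Observations with matrices $\Sigma,\Sigma'$ and independent noises are together equivalent to $O_{\Sigma+\Sigma'}$. Define
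$$\Phi(\Sigma)=\tfrac1nI(\xi^n;O_\Sigma|W_1),\qquad \Psi(\Sigma)=\tfrac1nI(\xi^n;O_\Sigma|W_1W_2),$$
$$D(\Sigma)=\Phi(\Sigma)-\Psi(\Sigma)=\tfrac1nI(W_2;O_\Sigma|W_1).$$
All three are non-decreasing in $\Sigma$.

For $\Sigma\preceq\Sigma'$, bound $h(O_{\Sigma'-\Sigma}|O_\Sigma W_1)$ by the Gaussian entropy of the linear estimation error. This gives
$$\Phi(\Sigma')-\Phi(\Sigma)\le\frac12\log\frac{\det(I+\Sigma')}{\det(I+\Sigma)}.\tag{32}$$

The state is independent of the messages, so $\frac1nh(S^n|O_\Sigma W_1W_2)\ge h_0-\Psi(\Sigma)$. Let $\Pi=\operatorname{diag}(0,1)$ and $s\ge0$. The conditional EPI, applied to $\sqrt s\,S^n$ plus fresh noise, gives
$$2^{2\Psi(\Sigma+s\Pi)}\ge2^{2\Psi(\Sigma)}+s.\tag{33}$$

Put $\Sigma_j=g_jg_j^T$. Given $W_1$, the outputs $Z^n$ and $Y^n$ are equivalent to $O_{\Sigma_1}$ and $O_{\Sigma_2}$. Fano's inequality and (31) yield
$$R_1\le\ell_0+\tfrac12\log\sigma_1-\Phi(\Sigma_1),\qquad R_2\le D(\Sigma_2),\qquad R_e\le D(\Sigma_2)-D(\Sigma_1).\tag{34}$$

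Set
$$p=2^{2[D(\Sigma_2)-D(\Sigma_1)]},\qquad q=2^{2[D(\Sigma_2)-\Phi(\Sigma_1)]}.$$
Let $\tilde\Sigma$ dominate both $\Sigma_2$ and $\Sigma_1+s\Pi$. By (33), monotonicity and (32),
$$p+sq=q\big(2^{2\Psi(\Sigma_1)}+s\big)\le q\,2^{2\Psi(\tilde\Sigma)}\le2^{2[\Phi(\tilde\Sigma)-\Phi(\Sigma_1)]}\le\frac{\det(I+\tilde\Sigma)}{\sigma_1}.\tag{35}$$
Passing to $\tilde\Sigma$ is channel enhancement, as in [19]. Inequality (33) lets one enhancement handle the state and the eavesdropper together.

### C.2 Theorem 3

Let $A_j=I+\Sigma_j$. Diagonalize simultaneously:
$$A_2=MM^T,\qquad A_1+s\Pi=M\operatorname{diag}(\lambda_1,\lambda_2)M^T,\qquad\lambda_1\ge\lambda_2.$$
Testing on a vector orthogonal to $g_2$ shows that $\lambda_1\ge1$. Testing on $(1,0)^T$ shows that $\lambda_2\le1$, since $|a|\le1$. So we may take $I+\tilde\Sigma=M\operatorname{diag}(\lambda_1,1)M^T$ in (35). Its determinant is $\sigma_2\lambda_1$, and therefore
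$$p+sq\le\frac{\sigma_2}{\sigma_1}\max_{w^TA_2w=1}\big(w^TA_1w+s\,w^T\Pi w\big)\qquad\text{for all }s\ge0.$$

The points $\frac{\sigma_2}{\sigma_1}(w^TA_1w,\ w^T\Pi w)$ with $w^TA_2w=1$ form an ellipse, possibly degenerate. Indeed, for $w=A_2^{-1/2}(\cos\phi,\sin\phi)^T$, both coordinates are affine in $(\cos2\phi,\sin2\phi)$.

By the separation theorem, $(p,q)$ lies coordinatewise below a point of the convex hull of this ellipse. Moving that point in direction $(1,1)$, we may take it on the ellipse itself. Since $q>0$, the corresponding $w$ is a multiple of some $(-\theta,1)^T$. Thus
$$p\le2^{2(\ell_2-\ell_1)},\qquad q\le2^{2\ell_2}/\sigma_1.$$

By (32), $\Phi(\Sigma_1)\le\frac12\log\sigma_1$, so $0\le D(\Sigma_2)\le\ell_2$. Now (34) gives $R_2\le\ell_2$, $R_e\le\ell_2-\ell_1$ and $R_1+R_2\le\ell_0+\ell_2$. Finally, $\ell_2\ge0$ forces $1+\theta^2\le\sigma_2$, so $\theta$ stays bounded and the limit may be taken. With $R_e\le R_2$, this proves (23). ∎

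### C.3 Theorems 4 and 5

Put $\zeta=\frac1nh(Z^n|W_1S^n)-h_0\ge0$. Linear estimation of $S^n$ gives
$$\tfrac1nI(S^n;Z^n|W_1)\ge\tfrac12\log\sigma_1-\mathcal C(a^2\kappa^2).$$
Combining this with (31) and Fano's inequality,
$$R_1\le\ell_0+\mathcal C(a^2\kappa^2)-\zeta.\tag{36}$$

Define $u\in[0,\kappa^2]$ by $\frac1nh(Y^n|W_1S^n)=h_0+\mathcal C(u)$. Then $R_2\le\mathcal C(u)$. If $|a|\le1$, we may replace $aX_2+N_1$ by $a(X_2+N_2)$ plus independent Gaussian noise of variance $1-a^2$. The conditional EPI then gives $\zeta\ge\mathcal C(a^2u)$, which proves (25).

For arbitrary $a$, linear estimation of $Y^n$ from $Z^n$, given $(W_1,S^n)$, yields
$$R_2\le\tfrac1nh(Y^nZ^n|W_1S^n)-2h_0\le\zeta+\mathcal C((1+a^2)\kappa^2)-\mathcal C(a^2\kappa^2).$$
With (36), this gives the rate bounds in (26). The equivocation bound follows from (34) and (35) with $s=0$ and $\tilde\Sigma=\Sigma_1+\Sigma_2$. ∎

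## Appendix D. Achievability in Theorems 3–5

Apply Corollary 1 with
$$X_2=\operatorname{sgn}(a)\,xX_1/\sqrt{P_1}+\tau S+\kappa G,$$
where $G$ is an independent standard Gaussian variable. Take $X_1$ finite-valued, with mean zero and variance $P_1$. As its law tends to the Gaussian law, lower semicontinuity gives $\liminf I(X_1;Z)\ge\ell_0$. The terms below that are conditioned on $X_1$ do not depend on this law.

Real-valued $T,V$ are handled by quantization, since all terms in (12) are finite and converge. If $R_1=0$ or $R_2=0$, take $T$ or $V$ constant, respectively. Strict power constraints are met by a slight rescaling, since $\mathcal R$ is closed.

We use dirty paper coding [10] in the following form. Let $T$ and $V_0$ be linear in the Gaussian variables, and let $B=(X_1,T)$. Then $\mathbb E[V_0|BY]=\gamma Y+\lambda(B)$ is linear, and the residual is independent of $(B,Y)$. For $V=V_0-\lambda(B)$ we get $I(V;B|Y)=0$. Hence
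$$I(V;Y)-I(V;BO)=I(V_0;Y|B)-I(V_0;O|B),\qquad O\in\{S,Z\}.\tag{37}$$

**Theorem 3.** Take $T$ constant and $V_0=G+\theta S$. Given $V_0$, the vector $(G,S)$ has covariance $ww^T/|w|^2$. It follows that
$$I(V_0;Z|X_1)-I(V_0;S|X_1)=\ell_1,\qquad I(V_0;Y|X_1)-I(V_0;S|X_1)=\ell_2.$$
By (12) and (37), $(\ell_0,\ell_2,\ell_e)\in\mathcal R$. ∎

**Theorem 4.** By closure we may assume $0<u<\kappa^2$. Put $v=\kappa^2$, $d=1+a^2v$, $t=a\tau+c_1$ and $t'=\tau+c_2$. Split $\kappa G=\sqrt{v-u}\,G_1+\sqrt u\,G_2$ with independent standard Gaussians, and take
$$T=\sqrt{v-u}\,G_1+\alpha_1S,\qquad \alpha_1=at(v-u)/d.$$
This is Costa's choice for receiver 1, so $J=I(X_1;Z)+\mathcal C(a^2v)-\mathcal C(a^2u)$.

Given $B$, the state has variance $1/m$, where $m=1+a^2t^2(v-u)/d^2$. Up to functions of $B$,
$$Z=a\sqrt u\,G_2+t_1S+N_1,\qquad Y=\sqrt u\,G_2+t_2S+N_2,$$
with $t_1=t(1+a^2u)/d$ and $t_2=t'-\alpha_1$. Take Costa's choice again:
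$$V_0=\sqrt u\,G_2+\alpha_2S,\qquad\alpha_2=t_2u/(1+u).$$
Then (37) equals $\mathcal C(u)$ for $O=S$, which gives the rates in (25).

For $R_e=R_2$ it remains to show that $I(V_0;Z|B)\le I(V_0;S|B)$. Comparing squared correlation coefficients, this is equivalent to
$$u^2\Big(a^2m+\frac{2at_1t_2}{1+u}\Big)\le\alpha_2^2(1+a^2u).\tag{38}$$
Let $\eta=(1+a^2u)/((1+u)d)$. Since $|a|\le1$, we have $\eta\ge1/(1+v)$ and $\eta d\ge a^2$. By (24),
$$-\frac{2at_1t_2}{1+u}=2\eta\big(-att'+d(m-1)\big)\ge a^2+2a^2(m-1)\ge a^2m.$$
So the left side of (38) is non-positive. ∎

**Theorem 5.** Following the constant-gap approach of [20], use noisy copies of the outputs:
$$T=g_1^T(G,S)^T+N_1',\qquad V=Y-N_2+N_2',$$
where $N_1',N_2'$ are fresh standard Gaussians. Both $h(T|X_1Z)$ and $h(V|Y)$ are at most $h_0+\frac12$. Moreover,
$$h(T|X_1S)=h_0+\mathcal C(a^2\kappa^2),\qquad h(V|X_1S)=h_0+\mathcal C(\kappa^2),$$
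$$h(TV|X_1S)=2h_0+\mathcal C((1+a^2)\kappa^2),$$
$$h(V|X_1TZ)=h_0+\frac12\log\frac{\det(I+2\Sigma_1+\Sigma_2)}{\det(I+2\Sigma_1)}\ge h_0+\frac12\log\frac{\det(I+\Sigma_1+\Sigma_2)}{\sigma_1}-\frac12.$$
Substitute these in (12). The bounds on $R_1$, $R_2$, $R_1+R_2$ and $R_e$ fall short of those in (26) by at most $\frac12$, $\frac12$, $1$ and $1$, respectively. ∎
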